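\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\tF}{{\rm F}}
\newcommand{\dist}{{\rm dist}}
\newcommand{\off}{{\rm off}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}

\title{The tight sample size for Varimax\\ under vanishing leptokurtosis and heavy tails}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

Rohe and Zeng \cite{RZ} gave the Varimax rotation a statistical foundation by showing that it identifies independent leptokurtic factors. In their discussion of that paper, Han and Zhang \cite{HZ} let the number of factors $k$ grow and the excess kurtosis $\gamma$ vanish. For sub-Gaussian factors, they found that Varimax succeeds with $n\gtrsim k\log n/\gamma^2+k^2\log^2n/\gamma$ observations and fails when $n\lesssim k^2$. The failure condition does not involve $\gamma$. They asked whether their sufficient condition is sharp as $\gamma\to0$, and what the tight condition is.

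This note answers both questions and replaces sub-Gaussianity by a moment of any order $p>4$. Let $n\ge k\ge2$, and let $Z\in\bbR^{n\times k}$ have i.i.d.\ entries with
\begin{equation}\label{eq:model}
\bbE Z_{ij}=0,\qquad \bbE Z_{ij}^2=1,\qquad \bbE Z_{ij}^4=\kappa=3+\gamma>3,\qquad \bbE|Z_{ij}|^p\le M.
\end{equation}
Here $p$ and $M$ are fixed, and constants depend only on them unless stated otherwise. We observe $\hat Z=ZR^*$ for an unknown $R^*$ in the orthogonal group $\mathcal O(k)$. The estimator and the loss are those of \cite{HZ}:
\[
\hat R\in\mathop{\rm arg\,max}_{R\in\mathcal O(k)}\sum_{i,j}(\hat ZR^\top)_{ij}^4,\qquad
\dist(R^*,\hat R)=k^{-1/2}\min_{P\in\mathcal P(k)}\|\hat R-PR^*\|_\tF,
\]
where $\mathcal P(k)$ is the group of signed permutation matrices. Our main result is that the sample size Varimax needs has the order
\[
N_p(k,\gamma)=\frac{k^2}{\gamma}+\frac{k}{\gamma^2}+\frac1{\gamma^{p/(p-4)}}.
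\]

\begin{Theorem}\label{thm:main}
Let $p>4$.
\begin{itemize}
\item[(a)] For all $\delta,\varepsilon>0$ there is $C=C(p,M,\delta,\varepsilon)$ such that, if $n\ge CN_p(k,\gamma)$, then every law satisfying \eqref{eq:model} has
\[
\bbP\big(\dist(R^*,\hat R)\ge\delta\big)\le\varepsilon.
\]
\item[(b)] There are $c,\gamma_0,M_0>0$, depending only on $p$, such that, if $M\ge M_0$, $\gamma\le\gamma_0$ and $n\le cN_p(k,\gamma)$, then some symmetric law satisfying \eqref{eq:model} and some $R^*$ have
\[
\bbP\big(\dist(R^*,\hat R)\ge c\big)\ge1/3.
\]
\end{itemize}
\end{Theorem}

For $p\ge8$ the third term of $N_p$ is redundant. For $p<8$ it dominates when $\gamma$ is small enough relative to $k$. So eight is the smallest moment order that gives the sub-Gaussian sample size for all $k$ and $\gamma$.

Theorem \ref{thm:main}(b) concerns the least favorable law. With more than eight moments, and in particular in the setting of \cite{HZ}, the first two terms are necessary for \emph{every} law. In the next two theorems $n\ge k\to\infty$, and the law, including $\gamma$, may vary along the sequence.

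\begin{Theorem}\label{thm:every}
Let $p>8$ and $\bbE Z_{ij}^3=0$.
\begin{itemize}
\item[(a)] For every $\delta>0$ there is $C_\delta$ such that $n\ge C_\delta(k^2/\gamma+k/\gamma^2)$ implies $\bbP(\dist(R^*,\hat R)\ge\delta)\to0$.
\item[(b)] There is $c>0$ such that $n\le c(k^2/\gamma+k/\gamma^2)$ implies $\bbP(\dist(R^*,\hat R)\ge c)\to1$.
\end{itemize}
\end{Theorem}

The two terms play different roles. The first is a threshold, and the second sets the size of the error beyond it. Put $\sigma^2=\bbE Z_{ij}^6-\kappa^2=\bbE(Z_{ij}^3-\kappa Z_{ij})^2$.

\begin{Theorem}\label{thm:exact}
Let $p>8$ and $\bbE Z_{ij}^3=0$.
\begin{itemize}
\item[(a)] If $n\gamma^2/k\to\infty$ and $\liminf n\gamma/k^2>1$, then
\[
\dist^2(R^*,\hat R)=\Big(\frac{\sigma^2}{2}+o_\bbP(1)\Big)\frac{k}{n\gamma^2}.
\]
\item[(b)] If $n=o(k^3)$ and $n\gamma/k^2\le1/2$, then $\bbP\big(\dist^2(R^*,\hat R)\ge0.51-n\gamma/k^2\big)\to1$.
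\item[(c)] If $n\gamma^2/k$ is bounded and $\liminf\sigma>0$, then $\bbP(\dist(R^*,\hat R)\ge\delta)\to1$ for some $\delta>0$.
\end{itemize}
\end{Theorem}

Suppose that $\liminf\sigma>0$ and that $n\gamma/k^2$ has no limit point in $[1/2,1]$. Then Varimax is consistent if and only if the two conditions in (a) hold. Indeed, (c) forces $n\gamma^2/k\to\infty$, and then $n\gamma\le k^2/2$ would give $n=(n\gamma)^2/(n\gamma^2)=o(k^3)$, so that (b) applies. When $\gamma=O(1/k)$, the first condition implies the second, and $n\gamma^2/k\to\infty$ alone is necessary and sufficient. We do not locate the threshold inside $[1/2,1]$. Part (b) also yields the failure statement of \cite{HZ}, with its error level $1/2$. Finally, $\sigma=0$ holds only for the symmetric law on $\{0,\pm\sqrt\kappa\}$. For this law the proof of (a) gives exact recovery with probability tending to one.

Several earlier results are close to ours. Zhai et al.\ \cite{Zhai} showed that order $k^2\log k$ observations suffice for Bernoulli--Gaussian factors of fixed sparsity. Auddy and Yuan \cite{AY} assume $8+\epsilon$ moments and excess kurtosis bounded away from zero. They obtain minimax rates, and show that maximizing the sample kurtosis of one direction fails when $n\ll k^2$. Bing et al.\ \cite{Bing} obtain optimal rates for a deflation variant of Varimax with sub-Gaussian factors. For a fixed law and fixed $k$, the analogue of Theorem \ref{thm:exact}(a) for whitened data is classical \cite{MTNO}. For sub-Gaussian factors, Theorem \ref{thm:every}(a) already follows by inserting the tensor concentration bound of Al-Ghattas, Chen and Sanz-Alonso \cite{ACS} into the argument of \cite{HZ}. Our contributions are the matching lower bounds in $\gamma$, the tight condition for every $p>4$, and the exact error with $k\to\infty$ and $\gamma\to0$ allowed.

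\begin{proof}[Proof of Theorem \ref{thm:main}]
We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_*$ for the nuclear norm. Let $Z_i$ be the $i$th row of $Z$. For $a\in\bbR^k$ and $A\in\mathcal O(k)$ with columns $a_j$, set
\[
f(a)=\frac1n\sum_{i=1}^n\ip a{Z_i}^4,\quad T=f-\bbE f,\quad v(A)=\sum_{j=1}^kf(a_j),\quad d(A)=k^{-1/2}\min_{P\in\mathcal P(k)}\|A-P\|_\tF.
\]
For unit $a$ we have $\bbE f(a)=3+\gamma\|a\|_4^4$. The matrix $\hat A=R^*\hat R^\top$ maximizes $v$, and $\hat d:=d(\hat A)$ equals $\dist(R^*,\hat R)$. After reordering the columns of $\hat A$ and changing their signs, we may assume that $I$ is a nearest signed permutation to $\hat A$. In particular $\hat A_{jj}\ge0$.

We need two lemmas. The first is \cite[Lemma 1]{HZ} with a better constant.

\begin{Lemma}\label{lm:metric}
Every $A\in\mathcal O(k)$ satisfies $k-\sum_{i,j}A_{ij}^4\ge k\,d(A)^2/2$.
\end{Lemma}

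\begin{Lemma}\label{lm:average}
Let $4<p\le8$, $\varepsilon>0$ and $B=k^2+\sqrt{nk}+n^{4/p}$. There is $C_\varepsilon$ such that, for $n\ge C_\varepsilon$, with probability at least $1-\varepsilon$,
\[
\sup_{A\in\mathcal O(k)}|v(A)-\bbE v(A)|\le C_\varepsilon kB/n.
\]
\end{Lemma}

We first prove (a). Since $N_8\le2N_p$, we may assume $p\le8$. Since $\gamma\le M$, the condition $n\ge CN_p$ gives $n\ge C_\varepsilon$ for large $C$. On the event of Lemma \ref{lm:average}, the inequality $v(\hat A)\ge v(I)$ and Lemma \ref{lm:metric} give
\[
\hat d^{\,2}\le\frac{4C_\varepsilon B}{n\gamma}\le4C_\varepsilon\big(C^{-1}+C^{-1/2}+C^{4/p-1}\big).
\]
This is less than $\delta^2$ when $C$ is large.

For (b), we use Theorem \ref{thm:every}(b), whose proof does not depend on the present theorem. Group the coordinates into $\lfloor k/2\rfloor$ disjoint pairs. For a set $J$ of pairs, let $R_J$ rotate each pair in $J$ by $\pi/4$. If $J$ contains at least half of the pairs, then
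\begin{equation}\label{eq:RJ}
d(R_J)^2=2(2-\sqrt2)|J|/k\ge(2-\sqrt2)/3>0.4^2.
\end{equation}
When $n\le cN_p$, one of the following cases occurs.
\begin{itemize}
\item $n\le2c(k^2/\gamma+k/\gamma^2)$. The density proportional to $e^{-x^2/2}(1+\theta\cos x)$ has excess kurtosis $\theta e^{-1/2}-2\theta^2e^{-1}$. Choose $\theta\asymp\gamma$ to make this equal to $\gamma$, and rescale to unit variance. Each moment of these laws is bounded uniformly in small $\gamma$. Theorem \ref{thm:every}(b) holds along every sequence, so it proves the claim for all $k$ above some constant $k_0$.

For $k\le k_0$, the Kullback--Leibler divergence of $Z$ from a matrix of i.i.d.\ centered Gaussians with the same rescaling is $O(nk\gamma^2)=O(ck_0^3)$. The Gaussian law is rotation invariant. For small $c$, Pinsker's inequality therefore puts the laws of $\hat Z$ under any two rotations within total variation $1/3$. Take $R^*=I$ and $R^*=R_J$, where $J$ contains all pairs. By \eqref{eq:RJ}, under one of them the error is at least $0.2$ with probability at least $1/3$.

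\item $n\le2c\gamma^{-p/(p-4)}$. We use a contaminated Gaussian law, as in the study of identifiability in \cite{SMF}. Let an entry be $\pm t$, with a random sign, with probability $t^{-p}$, and standard Gaussian otherwise. Rescale to unit variance. As $t\to\infty$, the $p$th moment stays bounded and the excess kurtosis is $(1+o(1))t^{4-p}$. By continuity we can make it equal to $\gamma$ with $t^{-p}\asymp\gamma^{p/(p-4)}$. Then $nt^{-p}\le0.01$ for small $c$.

Let $J$ be the set of pairs whose two columns contain only Gaussian entries. By Markov's inequality, \eqref{eq:RJ} holds with probability at least $0.96$. Draw $R^*$ from the Haar measure. Given $J$, the pairs $(Z,R^*)$ and $(ZR_J^\top,R_JR^*)$ have the same law and the same product $\hat Z$. So $\dist(R^*,\hat R)$ and $\dist(R_JR^*,\hat R)$ have the same conditional law, and their sum exceeds $0.4$ when \eqref{eq:RJ} holds. Hence the error is at least $0.2$ with probability at least $0.48$, on average over $R^*$ and therefore for some $R^*$.\qedhere
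\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:every}]
We abbreviate ``with probability tending to one'' by w.h.p. For a homogeneous quartic form $q$, let $\|q\|=\sup_{\|a\|=1}|q(a)|$. The associated symmetric four-linear form has the same norm \cite{Banach}. Hence $q$ is $4\|q\|$-Lipschitz on the unit sphere, and its second derivative along a unit-speed great circle is at most $16\|q\|$ in absolute value. Also, $\|q\|$ is at most twice the maximum of $|q|$ on a $1/8$-net. The next two lemmas hold under the assumptions of the theorem.

\begin{Lemma}\label{lm:point}
For every $\varepsilon>0$ there is $C_\varepsilon$ such that, w.h.p., all unit vectors $a$ satisfy
\[
|T(a)|\le\frac{k^2}{n}\Big\{(1-\|a\|_\infty^2)^2+\varepsilon\Big\}+C_\varepsilon\sqrt{\frac kn}.
\]
\end{Lemma}

\begin{Lemma}\label{lm:grad}
Let $W_{lj}=n^{-1}\sum_iZ_{ij}^3Z_{il}$ for $l\ne j$, let $W_{jj}=0$, and put $G=W-W^\top$. Then
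\[
\bbE\|W\|\lesssim(k/n)^{1/2}+(k^2/n)^{1/4}(k/n)^{3/8},\qquad n\|G\|_\tF^2/k^2=2\sigma^2+o_\bbP(1).
\]
If $\sigma\ge c_1$ and $n\ge c_1k^3$ for a constant $c_1>0$, then $\|G\|_*\ge c_2k\sqrt{k/n}$ w.h.p., where $c_2=c_2(p,M,c_1)>0$.
\end{Lemma}

Put $\omega=k^2/n+\sqrt{k/n}$ and $D=v(\hat A)-v(I)$. Lemma \ref{lm:point} gives $\|T\|\lesssim\omega$ w.h.p. By Lemma \ref{lm:metric}, the Lipschitz bound and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:basic}
0\le D\le-\gamma k\hat d^{\,2}/2+4k\|T\|\hat d.
\end{equation}
Thus $\hat d\le8\|T\|/\gamma$, which proves (a).

The hypothesis of (b) gives $\gamma\le\sqrt{2c}\,\omega$ when $c\le1/2$. By \eqref{eq:basic}, it suffices to show that $D\gtrsim k\omega$ w.h.p., with a constant independent of $c$ once $c$ is small. By passing to subsequences, we may treat two ranges separately.
\begin{itemize}
\item $n\le k^3$. Following \cite{HZ}, we align a basis with some of the observations. We use the polar decomposition in place of their QR decomposition. Let $Z_0$ consist of the first $k$ rows of $Z$, and choose $A\in\mathcal O(k)$, depending only on $Z_0$, with $Z_0A=(Z_0Z_0^\top)^{1/2}$.

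The entries are independent and standardized, with uniformly bounded fourth moments. So the empirical distribution of the singular values of $Z_0/\sqrt k$ converges weakly in probability to the density $\pi^{-1}\sqrt{4-s^2}$ on $[0,2]$ \cite[Theorem 3.10]{BS}. Its mean is $8/(3\pi)$, whose fourth power exceeds $0.519$. Therefore, w.h.p.,
\[
\sum_j(Z_0A)_{jj}^4\ge k(\|Z_0\|_*/k)^4\ge0.515k^3.
\]
Given $Z_0$, the remaining rows contribute independent terms $\sum_j\ip{a_j}{Z_i}^4$, with mean at least $3k$ and variance $O(k^2)$. Also $v(I)=(3+\gamma)k+O_\bbP(k/\sqrt n)$. For any $n\ge k$ we obtain
\begin{equation}\label{eq:align}
D\ge k\big\{0.515k^2/n-\gamma-o_\bbP(\omega)\big\}.
\end{equation}
In the present range $\omega\le2k^2/n$, so $D\gtrsim k\omega$ w.h.p.

\item $n>k^3$. The matrix $G$ vanishes when $\sigma=0$, so we cannot rely on the gradient at $I$. We start from another basis. Let $A_0\in\mathcal O(k)$ be deterministic, let $r$ be even, and suppose that its first $r$ columns give a matrix $U=Z(a_1,\dots,a_r)$ with i.i.d.\ entries. Define $G_U$ and $\sigma_U$ from $U$ as $G$ and $\sigma$ were defined from $Z$.

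By the real canonical form of a skew-symmetric matrix, some skew-symmetric orthogonal $\Omega$ has $\ip{G_U}\Omega=\|G_U\|_*$. Multiply the first $r$ columns of $A_0$ on the right by the orthogonal matrix $I\cos t+\Omega\sin t$, and let $\Phi(t)$ be the resulting value of $v$. Each of these columns moves on a unit-speed great circle. On the sphere, $f-3$ agrees with a quartic form of norm at most $\gamma+\|T\|$. Hence $\Phi'(0)=2\|G_U\|_*$ and $|\Phi''|\le16k(\gamma+\|T\|)$. Taylor's formula gives
\begin{equation}\label{eq:circle}
v(\hat A)\ge v(A_0)+\frac{\|G_U\|_*^2}{8k(\gamma+\|T\|)}.
\end{equation}
Now take $r=2\lfloor k/4\rfloor$ and $a_j=(e_{2j-1}+e_{2j})/\sqrt2$ for $j\le r$, where the $e_j$ are the coordinate vectors. Then $\bbE U_{ij}^4=(\kappa+3)/2$ and $\bbE U_{ij}^6=(\bbE Z_{ij}^6+15\kappa)/4$. So, whatever the law of $Z$,
\[
\sigma_U^2=\{\sigma^2+9(\kappa-1)\}/4\ge9/2.
\]
Here $\omega\le2\sqrt{k/n}$. By Lemma \ref{lm:grad} applied to $U$, the last term of \eqref{eq:circle} is $\gtrsim k\omega$ w.h.p. Since $v(A_0)-v(I)\ge-\gamma k-O_\bbP(k/\sqrt n)$, we again get $D\gtrsim k\omega$ w.h.p.\qedhere
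\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
For (a), fix $\theta<1$ with $k^2/n\le\theta\gamma$ eventually. Since $\sqrt{k/n}=o(\gamma)$, Lemmas \ref{lm:point} and \ref{lm:grad} give a deterministic positive sequence $\zeta\to0$ such that, w.h.p.,
\begin{equation}\label{eq:event}
\|W\|\le\gamma\zeta,\qquad |T(a)|\le\theta\gamma(1-\|a\|_\infty^2)^2+\gamma\zeta^4\quad\text{for all unit }a.
\end{equation}
We work on this event, and write $W_j$ for the $j$th column of $W$.

For a unit vector $u\perp e_j$, expand $T(e_j+su)=\sum_{r=0}^4c_rs^r$. Here $c_1=4\ip{W_j}u$. By \eqref{eq:event} and homogeneity, this polynomial is bounded in absolute value by $5\gamma\zeta^4$ on $[-\zeta,\zeta]$. Equivalence of norms on polynomials of degree four gives $|c_r|\lesssim\gamma\zeta^{4-r}$.

Let $a=te_j+su$ be a unit vector with $t,s\ge0$, and put $h=a-e_j$. Then $1-t=\|h\|^2/2$, $s\le\|h\|$ and $\|a\|_4^4=1-2\|h\|^2+O(\|h\|^4)$. Since $T(a)=\sum_rc_rt^{4-r}s^r$,
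\begin{equation}\label{eq:local}
f(a)-f(e_j)=4\ip{W_j}h-2\gamma\|h\|^2+O\big(\gamma\zeta\|h\|^2+\gamma\|h\|^4\big).
\end{equation}
Put $\Delta=G/(2\gamma)$, so that $\|\Delta\|\le\zeta$. If $I+H$ is orthogonal, then $H+H^\top=-H^\top H$, and hence
\begin{equation}\label{eq:skew}
4\ip WH=2\ip GH-2\ip W{H^\top H}=4\gamma\ip\Delta H+O(\gamma\zeta\|H\|_\tF^2).
\end{equation}
First take $H=e^\Delta-I$. It satisfies $\|H\|\le\zeta$ and $\|H-\Delta\|_\tF\le\zeta\|\Delta\|_\tF$. So \eqref{eq:local} and \eqref{eq:skew} give
\begin{equation}\label{eq:Dlow}
D/\gamma\ge(2-C\zeta)\|\Delta\|_\tF^2.
\end{equation}
Next take $H=\hat A-I$, with columns $h_j=a_j-e_j$. By \eqref{eq:skew}, $D/\gamma\le\sum_j\rho_j$, where
\[
\rho_j=\gamma^{-1}\big\{f(a_j)-f(e_j)-4\ip{W_j}{h_j}\big\}+4\ip{\Delta_j}{h_j}+C\zeta\|h_j\|^2.
\]
Fix a small absolute constant $\beta\in(0,1/4]$. There are two kinds of columns.
\begin{itemize}
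\item $\|h_j\|\le\beta$. Once $\zeta\le\beta$, we have $\|h_j\|^4\le8\zeta^2\|\Delta_j\|^2+32\beta^2\|h_j-\Delta_j\|^2$. Using \eqref{eq:local} and completing the square gives
\[
\rho_j\le(2+C\zeta)\|\Delta_j\|^2-\|h_j-\Delta_j\|^2.
\]
\item $\|h_j\|>\beta$. Then $\hat A_{jj}<1-\beta^2/2$. If $|\hat A_{lj}|>1-\beta^2/2$ for some $l\ne j$, then $\hat A_{jj},\hat A_{ll}<\beta$, and exchanging $j$ and $l$ gives a signed permutation closer to $\hat A$ than $I$. So $\|a_j\|_\infty\le1-\beta^2/2$. Using $\|a_j\|_4^4\le\|a_j\|_\infty^2$ and \eqref{eq:event}, we get, for small $\zeta$,
\[
\rho_j\le-(1-\theta)(1-\|a_j\|_\infty^2)+C\zeta\le-c_\theta\|h_j-\Delta_j\|^2
\]
with $c_\theta>0$. The last step uses $\|h_j-\Delta_j\|\le2$.
\end{itemize}
Summing and comparing with \eqref{eq:Dlow} yields $\|H-\Delta\|_\tF^2\le C_\theta\zeta\|\Delta\|_\tF^2$. Therefore
\[
\hat d^{\,2}=(1+o(1))\,\|G\|_\tF^2/(4k\gamma^2),
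\]
and Lemma \ref{lm:grad} proves (a). If $\sigma=0$, then $G=0$ and so $\hat d=0$.

In (b) we have $\sqrt{k/n}=o(k^2/n)$. Since $(1-t^2)^2\le2(1-t)$ on $[0,1]$, Lemma \ref{lm:point} gives
\[
D\le\frac{k^2}n\sum_j\big\{2(1-\hat A_{jj})+o_\bbP(1)\big\}=\frac{k^3}n\big\{\hat d^{\,2}+o_\bbP(1)\big\}.
\]
Comparison with \eqref{eq:align} proves (b).

In (c), let $n\gamma^2\le Kk$. Along subsequences with $n\gamma\le ck^2$, apply Theorem \ref{thm:every}(b). Otherwise $n=(n\gamma)^2/(n\gamma^2)\ge c^2k^3/K$, so $\gamma+\|T\|=O(\sqrt{k/n})$ w.h.p. Apply \eqref{eq:circle} and Lemma \ref{lm:grad} with $A_0=I$ and $r=2\lfloor k/2\rfloor$. They bound $D$ below by a positive multiple of $k\sqrt{k/n}$ w.h.p., and \eqref{eq:basic} completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:metric}]
The matrix $(A_{ij}^2)$ is doubly stochastic. As in the proof of the Hoffman--Wielandt inequality, write it as a convex combination of permutation matrices. This gives
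\[
\sum_{i,j}A_{ij}^2\cdot A_{ij}^2\le\max_\pi\sum_iA_{i\pi(i)}^2\le\max_\pi\sum_i|A_{i\pi(i)}|=k-k\,d(A)^2/2.\qedhere
\]
\end{proof}

The remaining lemmas use three auxiliary results, which are proved last. The first is a version of the truncation argument used for sample covariance matrices; see \cite{ALPT}.

\begin{Lemma}\label{lm:net}
Let $m\ge1$ and $|\mathcal N|\le e^m$. For each $a\in\mathcal N$, let $\xi_1(a),\dots,\xi_n(a)$ be i.i.d.\ with $\bbE\xi_i(a)^2\le1$. With probability at least $1-3e^{-m}$, all $a\in\mathcal N$ satisfy
\[
\Big|\sum_i\{\xi_i(a)-\bbE\xi_i(a)\}\Big|\le C\sqrt{nm}+\max_{|S|\le4m}\sum_{i\in S}|\xi_i(a)|.
\]
\end{Lemma}

\begin{Lemma}\label{lm:split}
Let $p>4$, $\eta=(p-4)/(4p^2)$, $\tau=k^{1/p}n^\eta$ and $L=\tau\log n$. Put $X_{ij}=Z_{ij}\one\{|Z_{ij}|\le\tau\}$ and $Y=Z-X$. As $n\to\infty$, uniformly in $k\le n$ and in the law, the following holds w.h.p. Every row of $Y$ has at most $s_0=\lceil2/(p\eta)\rceil$ nonzero entries, and
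\[
\sup_{\|a\|=1}\sum_i\ip a{X_i}^2\one\{|\ip a{X_i}|>L\}\le(1+o(1))k.
\]
\end{Lemma}

\begin{Lemma}\label{lm:dec}
Let $p>4$, and let each column of $\Xi\in\bbR^{n\times k}$ be a function of the corresponding column of $Z$. Then $\bbE\|\off(\Xi^\top Z)\|\lesssim\sqrt k\,\bbE\|\Xi\|$, where $\off$ sets the diagonal to zero.
\end{Lemma}

We also use Lata{\l}a's theorem \cite{Latala}: a matrix $\Xi$ with independent centered entries satisfies
\begin{equation}\label{eq:latala}
\bbE\|\Xi\|\lesssim\max_i\Big(\sum_j\bbE\Xi_{ij}^2\Big)^{1/2}+\max_j\Big(\sum_i\bbE\Xi_{ij}^2\Big)^{1/2}+\Big(\sum_{i,j}\bbE\Xi_{ij}^4\Big)^{1/4}.
\end{equation}

\begin{proof}[Proof of Lemma \ref{lm:average}]
A single large entry can make $\|T\|$ much larger than $B/n$. We therefore sum over the orthonormal basis before bounding the effect of such entries. Constants in this proof may depend on $\varepsilon$. Put $b=n^{1/p}$. By the weighted AM--GM inequality,
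\begin{equation}\label{eq:amgm}
k^\alpha b^{4-2\alpha}\le B\qquad(0\le\alpha\le2).
\end{equation}
Let $\Pi_r$ be the $r$th elementary symmetric polynomial, and put $Q(a,z)=24\,\Pi_4(a_1z_1,\dots,a_kz_k)$. This is the multilinear part of $\ip az^4$. Newton's identities give
\begin{equation}\label{eq:newton}
|\Pi_r(x)|\lesssim\Big(\Big|\sum_jx_j\Big|+\|x\|\Big)^r\qquad(r\le4).
\end{equation}
Call row $i$ \emph{good} if $\|Z_i\|_\infty\le b$, and \emph{bad} otherwise. We split $n(v-\bbE v)$ into three parts and bound each by $O(kB)$.

\emph{Monomials with a repeated index.} Expanding the fourth power shows that, for unit $a$,
\[
\Big|nT(a)-\sum_iQ(a,Z_i)\Big|\le\sum_ja_j^2w_j,
\]
where
\begin{align*}
w_j={}&\Big|\sum_i(Z_{ij}^4-\kappa)\Big|+4\Big\|\Big(\sum_iZ_{ij}^3Z_{il}\Big)_{l\ne j}\Big\|+3\Big\|\Big(\sum_i(Z_{ij}^2Z_{il}^2-1)\Big)_{l\ne j}\Big\|\\
&+6\Big\|\off\Big(\sum_iZ_{ij}^2Z_{il}Z_{im}\Big)_{l,m\ne j}\Big\|.
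\end{align*}
Over the columns of any orthogonal matrix, these bounds sum to $\sum_jw_j$. We bound the means of the four terms of $w_j$ in turn.
\begin{itemize}
\item The first has mean $O(b^4)$, by the von Bahr--Esseen inequality with exponent $p/4\in(1,2]$.
\item Conditioning on column $j$ bounds the mean of the second by $4\sqrt k\,\bbE(\sum_iZ_{ij}^6)^{1/2}$. This is $O(\sqrt{nk})$ if $p\ge6$. If $p<6$, it is $O(\sqrt k\,b^3)$, because $\|\cdot\|_6\le\|\cdot\|_p$.
\item The third has mean at most $3\kappa\sqrt{nk}$.
\item For the fourth, condition on $g=(Z_{ij}^2)_{i\le n}$ and put $\Xi_{il}=g_iZ_{il}$ for $l\ne j$. Since $\|g\|_4^2\le\|g\|_\infty\|g\|$, \eqref{eq:latala} bounds the conditional mean of $\|\Xi\|$ by $C(\|g\|+\sqrt k\|g\|_\infty)$. By Lemma \ref{lm:dec}, the fourth term has mean $O(\sqrt{nk}+kb^2)$.
\end{itemize}
Thus $\bbE\sum_jw_j\lesssim kB$ by \eqref{eq:amgm}.

\emph{The multilinear part on bad rows.} By \eqref{eq:newton}, $|Q(a,z)|\lesssim\ip az^4+(\sum_ja_j^2z_j^2)^2$. The sum of the right side over any orthonormal basis is at most $2\|z\|^4$. A union bound over the position of an entry exceeding $b$ gives
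\[
\bbE\sum_{i\ {\rm bad}}\|Z_i\|^4\lesssim nk\,(b^{4-p}+k^2b^{-p})=k(b^4+k^2)\le kB.
\]

\emph{The multilinear part on good rows.} We show that $q(a)=\sum_{i\ {\rm good}}Q(a,Z_i)$ has norm $O(B)$. For unit $a$, we have $\bbE Q(a,Z_i)=0$ and $\bbE Q(a,Z_i)^2\le24$. A row is bad with probability at most $Mk/n$. So $|\bbE q(a)|\lesssim\sqrt{nk}$ by the Cauchy--Schwarz inequality.

Apply Lemma \ref{lm:net} on a $1/8$-net of size at most $17^k$, with $m=Kk$ and $K$ large in terms of $\varepsilon$. It remains to bound $\sum_{i\in S}|Q(a,Z_i)|$ for unit $a$ and sets $S$ of at most $4Kk$ good rows.

Work on the event of Lemma \ref{lm:split}. Let $u_i=|\ip a{X_i}|+\tau$, and let $y_i\ge y_i'$ be the two largest of the numbers $|a_jY_{ij}|$, $j\le k$. If $y_i>0$, delete the coordinate attaining it from $(a_jZ_{ij})_j$. The remaining vector $x$ has $|\sum_jx_j|+\|x\|\lesssim u_i+y_i'$, because $Y_i$ has at most $s_0$ nonzero entries. Also $|Q(a,Z_i)|\le24(|\Pi_4(x)|+y_i|\Pi_3(x)|)$. Hence \eqref{eq:newton} gives
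\begin{equation}\label{eq:Q}
|Q(a,Z_i)|\lesssim u_i^4+y_iu_i^3+(y_iy_i')^2.
\end{equation}
If $y_i=0$, this follows directly from \eqref{eq:newton}.

Since $y_i\le b$ on good rows, Lemma \ref{lm:split} gives
\begin{equation}\label{eq:twoterms}
\sum_{i\in S}(u_i^4+y_iu_i^3)\lesssim k^2+kL^4+k^{3/2}b+L^3\sum_{i\in S}y_i.
\end{equation}
The variable $V_j=n^{-1}\sum_i|Z_{ij}|^p\one\{|Z_{ij}|\le b\}$ is a sum of independent terms in $[0,1]$, with total mean at most $M$. So $\bbE e^{V_j}\le e^{2M}$, and $\max_jV_j\le2\log n$ w.h.p. We have $\sum_{i\in S}y_i^p\le n\sum_j|a_j|^pV_j\le n\max_jV_j$. H\"older's inequality then gives $\sum_{i\in S}y_i\lesssim k^{1-1/p}b\log n$. Using $n^{4\eta}=b^{1-4/p}$, we obtain
\begin{align*}
kL^4&=k^{1+4/p}n^{4\eta}\log^4n\lesssim k^{1+4/p}b^{2-8/p},\\
L^3\sum_{i\in S}y_i&\lesssim k^{1+2/p}b\,n^{3\eta}\log^4n\lesssim k^{1+2/p}b^{2-4/p}.
\end{align*}
By \eqref{eq:amgm}, the right side of \eqref{eq:twoterms} is $O(B)$.

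For the last term of \eqref{eq:Q}, put $V_{jl}=\sum_iZ_{ij}^2Z_{il}^2\one\{|Z_{ij}Z_{il}|>b\}$ for $j\ne l$. Then
\[
\sum_{i\in S}(y_iy_i')^2\le\sum_{j\ne l}a_j^2a_l^2\sum_{i\in S}Z_{ij}^2Z_{il}^2\le|S|b^2+\max_{j\ne l}V_{jl}.
\]
Independence gives $\bbE|Z_{ij}Z_{il}|^p\le M^2$, so $\bbE V_{jl}\le M^2b^2$. Rosenthal's inequality for nonnegative summands gives $\bbE V_{jl}^{p/2}\lesssim(\bbE V_{jl})^{p/2}+nM^2\lesssim b^p$. Therefore $\bbE\max_{j\ne l}V_{jl}\lesssim k^{4/p}b^2\le kb^2\le B$.

Markov's inequality, applied to $\sum_jw_j$, to $\sum_{i\ {\rm bad}}\|Z_i\|^4$ and to $\max_{j\ne l}V_{jl}$, completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:point}]
Let $\varepsilon\le1/8$ and $m=k\log(3/\varepsilon)$, and take an $\varepsilon$-net of the sphere of size at most $e^m$. Rosenthal's inequality gives $\bbE\ip a{Z_i}^8\lesssim1$ for unit $a$. By Lemma \ref{lm:net}, w.h.p.\ all points of the net satisfy
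\begin{equation}\label{eq:onnet}
n|T(a)|\le C_\varepsilon\sqrt{nk}+\max_{|S|\le4m}\|Z_Sa\|_4^4,
\end{equation}
where the subscript $S$ selects rows. Split $Z=X+Y$ as in Lemma \ref{lm:split}.
\begin{itemize}
\item $\|X_Sa\|_4$. Write $a=a_je_j+g$ with $|a_j|=\|a\|_\infty$ and $g\perp e_j$. Lemma \ref{lm:split} gives
\[
\|X_Sa\|_4\le(1+o(1))\sqrt k\,\|g\|+(\tau+L)|S|^{1/4}.
\]
Since $p>8$ and $\eta\le1/64$, we have $kL^4\le k^{3/2}n^{1/16}\log^4n$. Since $k^2+\sqrt{nk}\ge k^{3/2}n^{1/6}$, the last term in the display is $o(\sqrt k+(nk)^{1/8})$.
\item $\|Y_Sa\|_4$. Put $\ell=\sqrt{n/k}+\sqrt k$. The sparsity of the rows of $Y$ gives
\[
\|Y_Sa\|_4^4\le s_0^3\max_j\sum_{i\in S}Z_{ij}^4\le s_0^3\Big(4m\ell+\max_j\sum_iZ_{ij}^4\one\{Z_{ij}^4>\ell\}\Big).
\]
Each sum on the right has mean $O(n/\ell)=O(\sqrt{nk})$ and variance at most $Mn\ell^{2-p/4}=o(n)$. By Chebyshev's inequality and a union bound, their maximum is $O(\sqrt{nk})$ w.h.p. So $\|Y_Sa\|_4^4\le C_\varepsilon(\sqrt{nk}+k^{3/2})$.
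\end{itemize}
Now use $(x+y)^4\le(1+\varepsilon)x^4+C_\varepsilon y^4$ and $\|g\|^2=1-\|a\|_\infty^2$ in \eqref{eq:onnet}. This proves the claimed bound on the net, with $2\varepsilon$ in place of $\varepsilon$. In particular, $\|T\|\le3k^2/n+C_\varepsilon\sqrt{k/n}$. On the sphere, $T$ is $4\|T\|$-Lipschitz and $(1-\|a\|_\infty^2)^2$ is $4$-Lipschitz. So the bound extends to all unit vectors with $18\varepsilon$ in place of $\varepsilon$, which suffices.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:grad}]
The matrix $\Xi=(Z_{ij}^3)$ is centered. Split its entries according to whether $|Z_{ij}|\le u:=(nk)^{1/8}$, and center both parts. By \eqref{eq:latala}, the bounded part has expected norm $O(\sqrt n+(nku^4)^{1/4})=O(\sqrt n+u^3)$. The norm of the other part is at most the sum of the absolute values of its entries, which has mean $O(nku^{-5})=O(u^3)$. Since $nW^\top=\off(\Xi^\top Z)$, Lemma \ref{lm:dec} proves the first claim.

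For $l\ne j$, the variable $\sqrt nG_{lj}$ is a normalized sum of independent copies of $Z_{1j}^3Z_{1l}-Z_{1l}^3Z_{1j}$. It has mean zero and variance $2\sigma^2$. Its absolute moment of order $8/3$ is bounded, by Rosenthal's inequality. So truncating $nG_{lj}^2$ at a level $K$ changes it by $O(K^{-1/3})$ in $L^1$. Entries with disjoint index pairs are independent, so the average of the truncated variables has variance $O(K^2/k)$. Letting $k\to\infty$ and then $K\to\infty$ proves the second claim.

For the third claim, the first two and $\|G\|_*\|G\|\ge\|G\|_\tF^2$ show that $\|G\|_*\gtrsim k\sqrt{k/n}$ with probability at least $1/2$. Hence $\bbE\|G\|_*\gtrsim k\sqrt{k/n}$. Resampling column $j$ of $Z$ changes only row and column $j$ of $G$. It therefore changes $\|G\|_*$ by at most twice the Euclidean norm of the change in that column. The Efron--Stein inequality gives ${\rm Var}\,\|G\|_*\lesssim k^2/n=o(k^3/n)$, and Chebyshev's inequality finishes the proof.
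\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:net}]
Fix $a$ and put $\ell=\sqrt{n/m}$. By Bernstein's inequality, $\sum_i\xi_i\one\{|\xi_i|\le\ell\}$ is within $C\sqrt{nm}$ of its mean with probability at least $1-2e^{-2m}$. The truncation changes the mean by at most $n/\ell=\sqrt{nm}$. The number of $i$ with $|\xi_i|>\ell$ is binomial with mean at most $m$. It exceeds $4m$ with probability at most $e^{(e-1)m-4m}\le e^{-2m}$. A union bound over $\mathcal N$ gives the result.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:split}]
A given row of $Y$ has $s_0$ or more nonzero entries with probability at most $(kM\tau^{-p})^{s_0}\lesssim n^{-2}$. This proves the first claim.

Fix a nonempty set $S$ of rows and a unit vector $u\in\bbR^S$. Since $\sqrt k\,|\bbE X_{ij}|\le\sqrt kM\tau^{1-p}\le M\tau$, a second moment calculation gives $\bbE\|X_S^\top u\|\le\sqrt k+M\tau\sqrt{|S|}$. A convex $1$-Lipschitz function of independent variables in $[-\tau,\tau]$ exceeds its mean by $t$ with probability at most $e^{-t^2/(8\tau^2)}$ \cite[Theorem 6.10]{BLM}. Apply this to $\|X_S^\top u\|$ with $t=C\tau\sqrt{|S|\log n}$. There are at most $n^r$ sets of size $r$, and the sphere in $\bbR^r$ has a $1/n$-net of size at most $(3n)^r$. So, w.h.p., for all $S$,
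\[
\|X_S\|\le(1-1/n)^{-1}\sqrt k+C\tau\sqrt{|S|\log n}.
\]
Given a unit vector $a$, take $S=\{i:|\ip a{X_i}|>L\}$. Then $L\sqrt{|S|}\le\|X_Sa\|$, and hence
\[
\|X_Sa\|\le(1-1/n)^{-1}\sqrt k+C\|X_Sa\|/\sqrt{\log n}.
\]
Rearranging proves the second claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:dec}]
Let $P$ be a diagonal matrix with independent Bernoulli$(1/2)$ diagonal entries. The usual decoupling identity reads $\off(\Xi^\top Z)=4\,\bbE_P[P\Xi^\top Z(I-P)]$. For fixed $P$, the matrices $\Xi P$ and $Z(I-P)$ are independent. Vershynin \cite[Theorem 1.1]{Versh} proved that $\bbE\|FU\|\le C_\epsilon\sqrt k\,\|F\|$ whenever $F\in\bbR^{k\times n}$ is deterministic and $U\in\bbR^{n\times k}$ has independent centered entries with $\bbE|U_{ij}|^{4+\epsilon}\le1$, where $0<\epsilon<1$. After rescaling, apply this conditionally with $F=P\Xi^\top$ and $U=Z(I-P)$.
\end{proof}

\end{document}
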